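# SHARP RATES IN THE STRONG APPROXIMATION OF DENSITY ESTIMATORS FROM WEAKLY DEPENDENT OBSERVATIONS BY THEIR I.I.D. COUNTERPARTS

Claude

*Autonomous unpublished manuscript*

We consider a stationary, geometrically β-mixing sequence in $\mathbb R^d$ whose conditional densities are bounded, Hölder continuous and have exponentially fading memory. In the Lipschitz case, Neumann (1998) paired such a sequence with an i.i.d. sample so that the two kernel density estimators differ uniformly by $O([n^{-1/2}+(nh^d)^{-1}]\log n)$, with probability $1-O(n^{-\lambda})$. We show that, for smooth kernels and on a compact set where the density is positive, the term $(nh^d)^{-1}$ can be removed. The error is then $O_P(n^{-1/2})$, and $O(\sqrt{\log n/n})$ with probability $1-O(n^{-\lambda})$. For compactly supported $C^\infty$ kernels this holds simultaneously for all small $h$ with $nh^d\ge n^\delta$, for any fixed $\delta>0$. For the Gaussian kernel it holds for all $h\le1/\log n$ with $nh^d\ge(\log n)^{3d+11}$. For bounded, compactly supported kernels and the supremum over $\mathbb R^d$, a second pairing gives the rate $\sqrt{\log n/n}+(nh^d)^{-1}$. An example shows that, for compactly supported kernels, neither rate can be improved.

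## 1. Introduction

A kernel density estimator computed from a weakly dependent time series behaves much like one computed from independent data. For the limit distribution at a fixed point this has long been known; see [16]. Confidence bands and supremum-type tests call for a comparison of the two estimators as random functions.

Let $X_1,\dots,X_n$ be stationary with marginal density $f$ on $\mathbb R^d$, let $Y_1,\dots,Y_n$ be i.i.d. with density $f$, and put
$$\hat f_h(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big),\qquad \tilde f_h(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{x-Y_i}h\Big).$$
Neumann [13] generated both samples from one Poisson process. His Theorem 2.1 assumes geometric β-mixing, bounded Lipschitz conditional densities with fading memory, and a bounded, compactly supported kernel. It states that, for every $\lambda$ and with probability $1-O(n^{-\lambda})$,
$$\sup_x|\hat f_h(x)-\tilde f_h(x)|=O\big([n^{-1/2}+(nh^d)^{-1}]\log n\big).\tag{1.1}$$

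We know of no later improvement of (1.1), although there is much related work. Gumbel limits for the maximal deviation were obtained for a wide class of time series in [10]. The Poisson embedding reappeared under the name of soft local times in [15], and was used in [5] to enclose the range of a finite Markov chain between those of two i.i.d. samples. In [6] the total variation distance between the unordered samples is bounded uniformly in $n$. That bound is small only for Markov chains whose transition density is close to the stationary one. For i.i.d. data, the Gaussian approximations of $\tilde f_h$ provided by [8] and [4] have error bounds of order $(nh^d)^{-1}\log n$ or larger. Couplings of Yurinskii's type are developed in [2] for martingales and in [3] for independent summands with matching higher moments.

The term $(nh^d)^{-1}$ in (1.1) is the weight of a single observation, and it dominates when $h^d\ll n^{-1/2}$. Our main result, Theorem 2.2, removes it under the dependence assumptions of [13], provided that $K$ is smooth and $x$ ranges over a compact set $D\subset\{f>0\}$. We obtain
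$$\sup_h\,\sup_{x\in D}|\hat f_h(x)-\tilde f_h(x)|=O_P(n^{-1/2}),\tag{1.2}$$
with Gaussian tails up to an event of negligible probability. For compactly supported $C^\infty$ kernels, $h$ ranges over all small bandwidths with $nh^d\ge n^\delta$. For example, when $nh^d=n^\delta$ with $\delta<1/2$, the rate $n^{-\delta}\log n$ in (1.1) becomes $n^{-1/2}$. Theorem 2.3 shows that (1.2) persists under sufficiently fast polynomial mixing, without the condition of fading memory.

In the setting of (1.1) itself, Theorem 2.1 gives the rate $\sqrt{\log n/n}+(nh^d)^{-1}$. Theorem 4.1 supplies matching lower bounds for compactly supported kernels. It also shows that $D$ cannot be replaced by $\mathbb R^d$ in (1.2).

The proof of (1.2) rests on two facts. First, smooth statistics of a Poisson process cannot detect the addition of a *fraction* of a point. Second, as a consequence, extra points with bounded conditional densities can be absorbed into the process, at a cost that depends only on their total intensity.

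Several ingredients are borrowed. The embedding and the use of a Poisson sample as an intermediary are from [13]. The idea of correcting the embedding by means of an independent part of the sample occurs in [6]. We also use the Bernoulli part of a distribution [11, 12], and a passage from gradient bounds to couplings in the spirit of [9].

## 2. The approximation scheme

### 2.1. Model, assumptions and notation

Let $X_1,X_2,\dots$ be strictly stationary. Put $\mathcal F_i=\sigma(X_1,\dots,X_i)$, which is trivial for $i\le0$, and
$$\beta(j)=\sup_iE\sup_{V\in\sigma(X_{i+j},X_{i+j+1},\dots)}|P(V\mid\mathcal F_i)-P(V)|.$$
Let $p_i$ be the conditional density of $X_i$ given $\mathcal F_{i-1}$. Let $p_{i,\gamma}$ be its conditional density given the $\gamma$ preceding observations, with $p_{i,\gamma}=p_i$ if $\gamma\ge i-1$. Distances in $\mathbb R^d$ refer to the maximum norm, cubes are parallel to the axes, and $|B|$ is the volume of $B$.

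**ASSUMPTION 1.** $\beta(j)\le C_0e^{-c_0j}$ for all $j\ge1$.

**ASSUMPTION 2.** $P(\|p_i-p_{i,\gamma}\|_\infty>C_0e^{-c_0\gamma})\le C_0e^{-c_0\gamma}$ for all $i,\gamma\ge1$.

**ASSUMPTION 3.** For some $\alpha\in(0,1]$, almost surely, $p_i(x)\le C_0$ and $|p_i(x)-p_i(y)|\le C_0|x-y|^\alpha$ for all $i,x,y$.

For $\alpha=1$ these are the conditions imposed on the process in [13]. The densities $f$ and $p_{i,\gamma}$ are averages of $p_i$, and we use versions that satisfy the bounds of Assumption 3.

A *pairing* is a joint distribution of the two samples with the prescribed marginal laws. It may depend on $n$. Throughout, $n$ is sufficiently large and $L=\log n$. The letters $c,C$ denote positive constants that do not depend on $n$ or $h$. The symbol $\varepsilon_n$ denotes any deterministic sequence that is $O(n^{-\lambda})$ for every $\lambda$.

**DEFINITION 2.1.** An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $\varepsilon_n$. A sequence $W_n\ge0$ is *sub-Gaussian* if $P(W_n>t)\le Ce^{-ct^2}+\varepsilon_n$ for all $t\ge0$. As in [13], $W_n=\tilde O(a_n,n^{-\lambda})$ means that $P(W_n>Ca_n)\le Cn^{-\lambda}$ for some $C=C(\lambda)$. We always assert this for every $\lambda$.

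A sub-Gaussian sequence is both $O_P(1)$ and $\tilde O(\sqrt{\log n},n^{-\lambda})$.

### 2.2. The Poisson embedding

Let $N$ be a unit Poisson process on $(0,\infty)\times\mathbb R^d$. A point $(u,x)$ has *height* $u$ and *location* $x$. Start with $\tau_0\equiv0$. Given $X_1,\dots,X_{i-1}$, let $T_i$ be the smallest $t$ for which the graph of $\tau_{i-1}+tp_i$ meets a new point of $N$. Call this point $(U_i,X_i)$ and set $\tau_i=\tau_{i-1}+T_ip_i$. Put $\mathcal G_i=\sigma(T_j,X_j:j\le i)$. The following facts are in [13], Section 2.2 and the proof of Lemma 2.1; see also [15], Section 4.

- **(E1)** The sequence $(X_i)$ has the prescribed law. The $T_i$ are i.i.d. standard exponential and independent of it.
- **(E2)** The points of $N$ on or below $\tau_i$ are exactly $(U_j,X_j)$, $j\le i$.
- **(E3)** Given $\mathcal G_i$, the part of $N$ above $\tau_i$ is a unit Poisson process on that region.

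We regard point configurations as counting measures and write $\xi_j=\sum_{i\le j}\delta_{X_i}$. By $\mathrm{Poi}(\nu)$ we mean a Poisson process with intensity function $\nu$. The locations of the points of $N$ below $nf$ form a $\mathrm{Poi}(nf)$, denoted by $Z$.

**LEMMA 2.1.** *Let Assumptions 1–3 hold. There is $\kappa\in(0,1/32]$ such that, uniformly over $i_0\ge0$ and $\sqrt n\le j\le n-i_0$, the function $G=\tau_{i_0+j}-\tau_{i_0}-jf$ has the following properties.*

*(i) $j^{-1/2}\|G\|_\infty$ is sub-Gaussian.*

*(ii) W.o.p., $|G(x)-G(y)|\le n^{1/2-\kappa}$ whenever $|x-y|\le n^{-1/(2d)}$, and $|G(x)|\le n^{1/2-\kappa}$ whenever $f(x)\le n^{-1/8}$.*

Both of our pairings condition on $\mathcal G_m$ for some $m$ slightly smaller than $n$. The unexplored part of $N$ is then used to compensate for $\tau_m-mf$.

### 2.3. Approximation results for bounded kernels

Let $\Delta_n$ be the symmetric difference of the two samples.

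**PROPOSITION 2.1.** *Under Assumptions 1–3 there are a pairing, a sub-Gaussian sequence $W_n$ and variables $V_n=\tilde O(1,n^{-\lambda})$ such that*
$$\#(\Delta_n\cap B)\le V_n\big(1+W_n\sqrt n\,|B|\big)\qquad\text{for all cubes }B.$$

Taking $B=x+[-h,h]^d$ gives our first theorem.

**THEOREM 2.1.** *Let Assumptions 1–3 hold. With the pairing of Proposition 2.1, simultaneously for all $h>0$ and all bounded kernels supported in $[-1,1]^d$,*
$$\sup_{x\in\mathbb R^d}|\hat f_h(x)-\tilde f_h(x)|\le\|K\|_\infty V_n\big(2^dW_nn^{-1/2}+(nh^d)^{-1}\big).$$
*For fixed $K$, this is $O_P(n^{-1/2}+(nh^d)^{-1})$ and $\tilde O(\sqrt{\log n/n}+(nh^d)^{-1},n^{-\lambda})$.*

### 2.4. Approximation results for smooth kernels

Fix a nonempty compact set $D\subset\{f>0\}$. Choose $\rho,c_1>0$ such that $f\ge c_1$ within distance $2\rho$ of $D$. Put
$$k=\lceil L\rceil,\qquad \ell=(L^{3d+11}/n)^{1/d}.$$
Let $\Omega$ be the union of those closed cells of the grid $\ell\mathbb Z^d$ that contain a point within distance $\rho$ of $D$. Let $\Theta$ be the space of *continuous* functions on $\mathbb R^d$ that vanish outside $\Omega$ and are, on each cell, polynomials of degree at most $k$ in each variable. We equip its finite-dimensional dual $\Theta^*$ with the norm
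$$\|s\|=\sup\{|s(\theta)|:\theta\in\Theta,\ \|\theta\|_1\le1\}.$$
Finite signed measures define elements of $\Theta^*$ by integration.

Let $\zeta\in\Theta^*$ be Gaussian white noise, so that $\zeta(\theta)$ is centered with variance $\int\theta^2$. Let $\mu[\nu]$ be the law on $\Theta^*$ of the independent sum $\mathrm{Poi}(\nu)+\zeta$. We call an integrable intensity $\nu$ on $\Omega$ *admissible* if $\nu\ge nL^{-7}$. In the next two lemmas, $\varepsilon_n$ does not depend on $\nu$.

**LEMMA 2.2.** *Let $S\sim\mu[\nu]$ with $\nu$ admissible. For all $x\in\Omega$, $u\in[0,1]$ and Borel sets $B\subset\Theta^*$,*
$$P(S+u\delta_x\in B)\le2P(S\in B)+\varepsilon_n.$$

**LEMMA 2.3.** *Let $(\mathcal H_j)_{0\le j\le J}$ be a filtration, and let $S\sim\mu[\nu]$ be $\mathcal H_0$-measurable, with $\nu$ admissible. Let $R_1,\dots,R_J$ be adapted, with values in $\Omega\cup\{\partial\}$, where $\delta_\partial=0$. Suppose that $P(R_j\in B\mid\mathcal H_{j-1})\le a|B|$ for all Borel $B\subset\Omega$. Then $S+\sum_j\delta_{R_j}$ can be coupled with some $S'\sim\mu[\nu]$ so that*
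$$P\Big(\Big\|S+\sum_{j=1}^J\delta_{R_j}-S'\Big\|>4aJ+1\Big)\le(2/e)^J+aJ\varepsilon_n.$$

The points $R_j$ may depend on $S$ in any way that respects the density bound. This is what allows us to apply the lemma to a time series.

**PROPOSITION 2.2.** *Under Assumptions 1–3 there is a pairing for which*
$$W_n'=1\vee n^{-1/2}\Big\|\sum_{i=1}^n(\delta_{X_i}-\delta_{Y_i})\Big\|$$
*is sub-Gaussian.*

This pairing depends on $D$, but not on $K$ or $h$.

**THEOREM 2.2.** *Let Assumptions 1–3 hold, let $D\subset\{f>0\}$ be compact, and use the pairing of Proposition 2.2. Then*
$$\sup_{h\in H_n}\sup_{x\in D}|\hat f_h(x)-\tilde f_h(x)|\le CW_n'n^{-1/2}\tag{2.1}$$
*in each of the following cases.*

*(i) $K$ is $C^\infty$ and supported in $[-1,1]^d$, and $H_n=\{h\le\rho:nh^d\ge n^\delta\}$ for a fixed $\delta\in(0,1)$.*

*(ii) $K$ is the standard Gaussian density, and $H_n=\{h\le1/\log n:nh^d\ge(\log n)^{3d+11}\}$.*

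*In particular, the left side of (2.1) is $O_P(n^{-1/2})$ and $\tilde O(\sqrt{\log n/n},n^{-\lambda})$. For kernels of finite smoothness the following holds.*

*(iii) If $K$ is supported in $[-1,1]^d$ and has Lipschitz derivatives of order $s-1$, for an integer $s\ge1$, then w.o.p., for all $h\in[\ell,\rho]$,*
$$\sup_{x\in D}|\hat f_h(x)-\tilde f_h(x)|\le CW_n'n^{-1/2}+CL^2(nh^d)^{-1/2}(\ell/h)^s.$$

Up to logarithms, the last term is $(nh^d)^{-1/2-s/d}$. It has a better exponent than $(nh^d)^{-1}$ as soon as $s>d/2$, for instance for Lipschitz kernels on the line.

**THEOREM 2.3.** *Suppose only that Assumption 3 holds and that $\beta(j)=O(j^{-\vartheta})$ for some $\vartheta>1+2d/\alpha$. For compact $D\subset\{f>0\}$ there is a pairing under which (2.1) holds in cases (i) and (ii), with $W_n'=O_P(1)$.*

## 3. Application to confidence bands and tests

For a bounded deterministic function $\varphi$, let $T=\sup_D|\hat f_h-\varphi|$ and $\tilde T=\sup_D|\tilde f_h-\varphi|$. Since $|T-\tilde T|$ is at most the left side of (2.1), we obtain the following comparison.

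**COROLLARY 3.1.** *In cases (i) and (ii) of Theorem 2.2, for all $h\in H_n$, $t\in\mathbb R$ and $u\ge0$,*
$$P(T>t+un^{-1/2})\le P(\tilde T>t)+Ce^{-cu^2}+\varepsilon_n.$$
*The same holds with $T$ and $\tilde T$ interchanged.*

Consider a band of nonrandom width for $f$ or $E\hat f_h$ that is valid for i.i.d. data with density $f$. It remains asymptotically valid for the time series after widening by $u_nn^{-1/2}$, for any $u_n\to\infty$. Likewise, a simple hypothesis on $f$ can be tested with a critical value simulated under independence and increased by this amount. The adjustment does not grow as the bandwidth decreases within $H_n$.

## 4. Discussion

### 4.1. Can the rates be improved?

In [13], Section 4.3, it is argued that an error $o(n^{-1/2})$ is impossible in general, because linear statistics of the two samples can have different limit laws. Part (i) below is a quantitative form of that argument.

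**THEOREM 4.1.** *For every $d$ there is a Markov chain satisfying Assumptions 1–3 with $\alpha=1$ that has the following property. For every bounded kernel supported in $[-1,1]^d$ with $\int K=1$, there are $h_0>0$ and a compact $D\subset\{f>0\}$ such that, for all large $n$, all $h\le h_0$ and every pairing,*

*(i) $P\big(\sup_D|\hat f_h-\tilde f_h|\ge ctn^{-1/2}\big)\ge ce^{-Ct^2}$ for $1\le t\le\log n$;*

*(ii) $P\big(\sup_{\mathbb R^d}|\hat f_h-\tilde f_h|\ge c(nh^d)^{-1}\big)\ge c$.*

Take $t=1$, or let $t$ be a small multiple of $\sqrt{\lambda\log n}$. This shows that the $O_P$ and $\tilde O$ rates in Theorems 2.1 and 2.2(i) are optimal under our assumptions. By (ii), no smoothness of a compactly supported kernel removes $(nh^d)^{-1}$ from the supremum over $\mathbb R^d$.

### 4.2. What is left open?

We do not claim that the exponent $3d+11$, the last term in Theorem 2.2(iii) or the mixing exponent in Theorem 2.3 is optimal. Proposition 2.1 concerns cubes, whereas the corresponding bound in [13], with its logarithm, covers hyperrectangles. Finally, our two pairings are different, and we do not assert that the samples share any points under the second.

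## 5. Proofs

We use the following known results.

- **(T1)** At most $n$ stretches of $(X_i)$, separated by time gaps of at least $b$, can be replaced by independent stretches with the same individual laws, outside an event of probability at most $n\beta(b)$ [1].
- **(T2)** For independent centered variables $A_i$ and $q\ge2$, with an absolute constant $C$ ([14], Theorem 4.1),
$$\Big\|\sum A_i\Big\|_q\le C\sqrt q\Big(\sum EA_i^2\Big)^{1/2}+Cq\Big(\sum E|A_i|^q\Big)^{1/q}.$$
- **(T3)** Suppose that two laws on a Polish space satisfy $\mu'(B)\le\mu(\{\mathrm{dist}(\cdot,B)\le t\})+\epsilon$ for all closed $B$. Then they have a coupling in which the distance exceeds $t$ with probability at most $\epsilon$ (Strassen's theorem; [7], Theorem 11.6.2).
- **(T4)** Two couplings with a common marginal can be glued along it. For a bounded continuous cost, an optimal coupling can be chosen as a measurable function of the marginals ([17], Chapter 1 and Corollary 5.22).

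Put $r=1+d/\alpha$. Let $I$ be a closed unit cube, and let $p\ge0$ have supremum and Hölder constant at most $2C_0$. Then $p\ge\frac12\sup_Ip$ on a subcube of $I$ of side $c(\sup_Ip)^{1/\alpha}$. Hence
$$\sup_Ip^r\le C\int_Ip.\tag{5.1}$$

**PROOF OF LEMMA 2.1.** (i) *Blocking.* Let $b=\lceil L^2\rceil$ and $\bar p_i=p_{i,b}$. By Assumption 2, replacing $p_i$ by $\bar p_i$ in $G=\sum_i(T_ip_i-f)$ changes $G$ by at most 1, w.o.p. Cut the index range into consecutive blocks of length $b$, the last possibly shorter, and sort the blocks into three classes by their number modulo 3. By (T1), it suffices to treat the sum $H$ of $T_i\bar p_i-f$ over one class, assuming its blocks independent.

(ii) *Moments.* Let $I$ run through the unit cubes of the integer lattice and put $\pi_I=P(X_1\in I)$. By (5.1),
$$\sup_If^r+E\sup_I\bar p_i^{\,r}\le C\pi_I.\tag{5.2}$$
Fix $x,y\in I$. Let $u_i$ stand either for $\bar p_i(x)$ or for $\bar p_i(x)-\bar p_i(y)$, and put $\sigma=\max_i\|u_i\|_2$.

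For $i<i'$ in one block, replace $\bar p_{i'}$ by $p_{i',\gamma}$ with $\gamma=\lceil(i'-i)/2\rceil$. Assumptions 1 and 2 then give $|\mathrm{cov}(u_i,u_{i'})|\le Ce^{-c(i'-i)}$. This covariance is also at most $\sigma^2$ in modulus, hence at most $C\sigma e^{-c(i'-i)/2}$. By (E1), the variances of the block sums of $T_iu_i$ therefore add up to at most $Cj\sigma$. Each centered block sum has $L^q$ norm at most $2bq\max_i\|u_i\|_q$. For $16r\le q\le L^2$, (T2) yields
$$\Big\|\sum(T_iu_i-Eu_i)\Big\|_q\le C\sqrt{qj}\,\Big(\sigma^{1/2}+j^{-1/4}\max_i\|u_i\|_q\Big).$$

For the first choice of $u_i$ we have $\sigma^2\le C_0f(x)$ and $E|u_i|^q\le C^q\pi_I$. For the second we have $\sigma^2\le C\min(|x-y|^{2\alpha},\sup_If)$ and $E|u_i|^q\le C^q|x-y|^{\alpha(q-r)}\pi_I$. With (5.2), and with $C$ independent of $q$, this gives
$$\|H(x)\|_q\le C\sqrt{qj}\,\big(f(x)^{1/8}+j^{-1/4}\big)\pi_I^{1/q},\tag{5.3}$$
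$$\|H(x)-H(y)\|_q\le C\sqrt{qj}\,|x-y|^{\alpha/4}\pi_I^{1/q}.\tag{5.4}$$

(iii) *Uniformity.* The dyadic grid of level $l$ in $I$ has at most $C2^{ld}$ pairs of neighbors, and $d/q\le\alpha/16$. By (5.4), the largest increment of $H$ over these pairs has $L^q$ norm at most $C\sqrt{qj}\,2^{-3l\alpha/16}\pi_I^{1/q}$. Let $N_I$ be the sum of $\sup_I|H|$ and the Hölder seminorm of $H$ of order $\alpha/8$ on $I$. Summing over $l$ with weights $2^{l\alpha/8}$, and using (5.3), we get $\|N_I\|_q\le C\sqrt{qj}\,\pi_I^{1/q}$. Since $\sum_I\pi_I=1$,
$$P\Big(\sup_IN_I>C\sqrt{qj}\Big)\le e^{-q}\qquad(16r\le q\le L^2).$$
This proves assertion (i), and the bound on increments for any $\kappa<\alpha/(16d)$.

Finally, divide each $I$ into at most $C\sqrt n$ cubes of side at most $n^{-1/(2d)}$. In each cube that meets $\{f\le n^{-1/8}\}$, select a point of this set. By (5.3), the $q$th moments of $H$ at all selected points add up to at most $C\sqrt n\,(C\sqrt q\,n^{1/2-1/64})^q$. With $q=L^2$, Markov's inequality shows that w.o.p. $|H|\le n^{1/2-1/100}$ at all of them. The bound on increments completes the proof, after decreasing $\kappa$. □

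**PROOF OF PROPOSITION 2.1.** (i) *Sparse configurations.* Put $\eta=2n^{1/2-\kappa}$. Call a point process *sparse* if the largest number of its points in a cube of volume $n^{-1/2}$ is $\tilde O(1,n^{-\lambda})$. We need two examples.

(a) A Poisson process with intensity at most $\eta$ and total mean at most $3n$ is sparse, uniformly in its intensity. Indeed, the expected number of ordered $(l+1)$-tuples of its points that fit into such a cube is at most $3n(2^d\eta n^{-1/2})^l$, and $l$ is arbitrary.

(b) Let $\Lambda$ be a $\mathcal G_j$-measurable function. The points $X_i$, $j<i\le n$, with $\Lambda(X_i)<U_i\le\Lambda(X_i)+\eta$ form a sparse process. Indeed, suppose that $l+1$ of them lie in one cube, and let $i$ be their smallest index. The other $l$ come from points of $N$ above $\tau_i$ in a $\mathcal G_i$-measurable region of volume at most $2^d\eta n^{-1/2}$. By (E3) and a union bound over $i$, this has probability at most $n(2^d\eta n^{-1/2})^l$.

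(ii) *Two Poisson variables.* Let $F_v$ and $P_v$ be the distribution function and the mass function of the Poisson law with mean $v$. For $2\le l\le2v$,
$$F_v(l)-F_{v+1}(l)=\int_v^{v+1}P_t(l)\,dt\le P_v(l)\max(1,e^{l/v-1})\le P_v(l)\Big(1+\frac lv\Big)=F_v(l)-F_v(l-2).$$
Thus $F_{v+1}(l)\ge F_v(l-2)$. Under the quantile coupling, Poisson variables with means $v$ and $v'\in[v,v+1]$ therefore differ by at most 2 whenever the first is at most $2v-2$.

(iii) *The construction.* Put
$$n'=\lceil n^{7/8}\rceil,\qquad m=n-n',\qquad g=\tau_m-mf,\qquad W=1\vee n^{-1/2}\|g\|_\infty.$$
Let $\mathcal E\in\mathcal G_m$ be the event that $W\le L$ and that $g$ satisfies both bounds in Lemma 2.1(ii). It holds w.o.p.

Partition $\mathbb R^d$ into cubes of volume $1/(W\sqrt n)$, called boxes. A box is *dense* if $f>n^{-1/8}$ throughout it. On a dense box let $\bar g$ be the value of $g$ at its center, and elsewhere let $\bar g=0$. On $\mathcal E$ we have $|g-\bar g|\le\eta$ and $|\bar g|\le n'f$ everywhere. In particular, $\tau_m-nf=g-n'f\le\eta$.

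Let $Z_0$ consist of the $X_i$, $i\le m$, with $U_i\le nf(X_i)$. By (b), $\xi_m-Z_0$ is sparse. By (E2) and (E3), given $\mathcal G_m$, the process $Z$ is the sum of $Z_0$ and a $\mathrm{Poi}((n'f-g)_+)$. We pass from $\xi_n-\xi_m$ to such a Poisson process in three steps.

First, let $\Pi_1$ consist of the locations of the points of $N$ between $\tau_m$ and $\Lambda=\tau_m+n'f$. Given $\mathcal G_m$, it is a $\mathrm{Poi}(n'f)$. By Lemma 2.1(i), w.o.p. $\|\tau_n-\Lambda\|_\infty\le L\sqrt{n'}\le\eta$. On that event, the points of $\Pi_1$ missing from $\xi_n-\xi_m$ have heights between $\tau_m\vee(\Lambda-\eta)$ and $\Lambda$, so they are covered by (a). The points of $\xi_n-\xi_m$ missing from $\Pi_1$ are covered by (b). Hence $|\xi_n-\xi_m-\Pi_1|$ is sparse.

Second, condition on $\mathcal G_m$ and assume $\mathcal E$. On each dense box, split off from $\Pi_1$ an independent component of constant intensity $n^{3/4}$. Change it into one of intensity $n^{3/4}-\bar g$ by coupling the numbers of points as in (ii) and taking the locations from one sequence of uniform variables. The two means differ by at most 1 and are at least $n^{1/4}/L-1$, and there are at most $n$ dense boxes. We obtain a process $\Pi_2\sim\mathrm{Poi}(n'f-\bar g)$ that w.o.p. differs from $\Pi_1$ by at most two points in every box.

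Third, turn $\Pi_2$ into $\Pi_3\sim\mathrm{Poi}((n'f-g)_+)$ by independent thinning and superposition. Their symmetric difference is a Poisson process with intensity at most $\eta$ and total mean at most $3n$, so it is sparse.

Off $\mathcal E$, draw $\Pi_3$ from its required conditional law in any way. Then $Z'=Z_0+\Pi_3$ is a $\mathrm{Poi}(nf)$, and the largest mass $V$ of $|\xi_n-Z'|$ in a box is $\tilde O(1,n^{-\lambda})$. A cube $B$ meets at most $C(1+W\sqrt n|B|)$ boxes, so
$$|\xi_n-Z'|(B)\le CV(1+W\sqrt n\,|B|).$$
The i.i.d. sample also satisfies Assumptions 1–3. Apply the same construction to it, and glue the two couplings along $Z'$. □

The proof of Lemma 2.2 needs an inequality for polynomials.

**LEMMA 5.1.** *Let $Q$ be a closed cube of side $\ell$, and let $\theta$ be a real polynomial of degree at most $k$ in each variable. Let $\Phi$ be one of $|\theta|$, $\theta^2$ and $1-\cos\theta$. Then*
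$$\sup_Q\Phi\le\Upsilon\int_Q\Phi,\qquad\text{where }\Upsilon=(Ck^2/\ell)^d=O(nL^{-d-11}).$$

**PROOF.** By scaling and iteration over the coordinates, it suffices to treat $Q=[0,1]$. Markov's inequality $\|p'\|_\infty\le2k^2\|p\|_\infty$ shows that a polynomial $p$ of degree at most $k$ satisfies $|p|\ge\|p\|_\infty/2$ on some interval of length $1/(4k^2)$. This settles the first two cases.

For the third, put $\omega=\|e^{i\theta}-1\|_\infty\le2$ and $v=\|\theta'\|_\infty$. We must show that $\int_0^1|e^{i\theta}-1|^2\ge c\omega^2/k^2$. If $v\le k^2\omega$, then $|e^{i\theta}-1|\ge\omega/2$ on an interval of length $1/(2k^2)$, which suffices. Otherwise, take an interval of length $1/(4k^2)$ on which $v/2\le|\theta'|\le v$. Its image $I$ under $\theta$ has length at least $v/(8k^2)\ge\omega/8$. Therefore
$$\int_0^1|e^{i\theta}-1|^2\ge\frac1v\int_I|e^{it}-1|^2dt\ge\frac cv\,|I|\min(1,|I|)^2\ge\frac{c\,\omega^2}{k^2}.\qquad□$$

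**PROOF OF LEMMA 2.2.** Put $M=\lfloor L^2\rfloor$. Let $S_0$ be the independent sum of a $\mathrm{Poi}(nL^{-9})$ on $\Omega$ and $M^{-1/2}\zeta$, and let $\mu_0$ be its law. Then $S$ is distributed as the sum of $M$ independent copies of $S_0$ and an independent remainder. We write $\|\cdot\|_{\rm var}$ for the total variation norm, which equals 1 for probability measures.

Choose a real even Schwartz function $\chi$ on $\mathbb R$ whose Fourier transform $\hat\chi$ equals 1 on $[-t_0,t_0]$ and vanishes outside $(-2t_0,2t_0)$. By dilation, we can fix $t_0\le1$ so that $\|\chi'\|_1\le1/2$. Let $\chi_x$ be the image of the signed measure $\chi(t)\,dt$ under $t\mapsto t\delta_x$.

(i) *One cell.* We claim that, uniformly over $x,y$ in a common cell $Q\subset\Omega$,
$$\|\mu_0*(\chi_x-\chi_y)\|_{\rm var}\le\varepsilon_n.\tag{5.5}$$
Let $\mathcal P$ be the space of polynomials of degree at most $k$ in each variable, with the inner product of $L^2(Q)$. Its dimension is $(k+1)^d\le CL^d$. The points and the noise of $S_0$ in $Q$ define a random element of $\mathcal P^*$, with law $\mu_Q$. Define $\chi_x,\chi_y$ on $\mathcal P^*$ as above, and put $\omega=\mu_Q*(\chi_x-\chi_y)$.

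The measure in (5.5) is obtained from $\omega$ by applying the adjoint of the restriction map $\Theta\to\mathcal P$, and then convolving with the law of the contribution of the other cells. It therefore suffices to bound $\|\omega\|_{\rm var}$.

For $\theta\in\mathcal P$,
$$|\hat\omega(\theta)|=\exp\Big(-nL^{-9}\int_Q(1-\cos\theta)-\frac1{2M}\int_Q\theta^2\Big)\,\big|\hat\chi(\theta(x))-\hat\chi(\theta(y))\big|.$$
Suppose that the last factor is nonzero. Then the larger of $|\theta(x)|,|\theta(y)|$ exceeds $t_0$, and the smaller is below $2t_0$. Hence $|\theta|$ takes a value in $[t_0,2t_0]$ somewhere in $Q$. By Lemma 5.1,
$$nL^{-9}\int_Q(1-\cos\theta)\ge nL^{-9}(1-\cos t_0)/\Upsilon\ge cL^{d+2}.$$
By Fourier inversion, $\omega$ has a density bounded by $CM^{(k+1)^d/2}e^{-cL^{d+2}}$. The mass of $|\omega|$ in the Euclidean ball of radius $n^2$ is thus at most $\exp(CL^{d+1}-cL^{d+2})$.

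By Lemma 5.1, evaluations at points of $Q$ have norm at most $\sqrt n$ in $\mathcal P^*$. W.o.p., the cell contains at most $n$ points and its noise has norm at most $n$. Moreover, $\int_{|t|>n}|\chi|\le\varepsilon_n$. Hence the mass of $|\omega|$ outside the ball is at most $\varepsilon_n$. This proves (5.5).

(ii) *A path to the boundary.* Move from $x$ parallel to the first axis until a point $y\in\partial\Omega$ is first reached. This segment splits into at most $Cn$ pieces, each contained in one cell of $\Omega$. All functions in $\Theta$ vanish at $y$, so $\chi_y$ is the unit mass at $0\in\Theta^*$. Summing (5.5) along the segment gives $\|\mu_0*\chi_x-\mu_0\|_{\rm var}\le\varepsilon_n$. With $v=u\delta_x$, it follows that
$$\|\mathcal L(S_0+v)-\mu_0\|_{\rm var}\le\|\chi(\cdot-u)-\chi\|_1+2\varepsilon_n\le1.\tag{5.6}$$

(iii) *The Bernoulli part.* By (5.6), the measure $\mu_0\wedge\mathcal L(S_0-v)$ has mass at least $1/2$. Both it and its translate by $v$ are dominated by $\mu_0$, and so is their average. Hence $S_0$ has the law of $S_0'+\iota B_0v$, where $\iota$ is an indicator with mean at least $1/2$, and $B_0$ is a fair $\{0,1\}$ variable independent of $(S_0',\iota)$.

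Adding $M$ copies, we may write $S=S''+B_1v$. Here $B_1$ is binomial$(J,1/2)$ given $(S'',J)$, and $J\ge M/4$ w.o.p. Since $\binom Ji\le2\binom J{i+1}$ for $0\le i\le(2J-1)/3$,
$$P(S+v\in B)\le2P(S\in B)+P\big(B_1>(2J-1)/3\big).$$
The last term is at most $\varepsilon_n$ by Hoeffding's inequality. □

**PROOF OF LEMMA 2.3.** Write $\mu=\mu[\nu]$. Let $\mathcal C$ be the class of 1-Lipschitz functions from $\Theta^*$ to $[0,1]$. For $H\in\mathcal C$ define
$$M_tH(s)=\sup_{\|v\|\le t}H(s+v),\qquad AH(s)=H(s)+\sup_p\int_\Omega[H(s+\delta_x)-H(s)]\,p(x)\,dx,$$
where $0\le p\le a$ and $\int p\le1$. Both operators are suprema of averages of translates. They map $\mathcal C$ into itself, are monotone, and commute with translations and with the addition of constants. In particular,
$$M_tAH\le AM_tH.\tag{5.7}$$

(i) *One step.* By Rademacher's theorem, $H$ has a derivative $\nabla H(s)\in\Theta^{**}=\Theta$ for almost every $s$. The law $\mu$ is absolutely continuous because of $\zeta$. So, for fixed $x$ and $\mu$-almost every $s$,
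$$H(s+\delta_x)-H(s)=\int_0^1\nabla H(s+u\delta_x)(x)\,du.$$
By Lemma 5.1, the integrand is bounded by $\|\delta_x\|\le n$. Lemma 2.2 gives
$$\int|H(s+\delta_x)-H(s)|\,\mu(ds)\le2\int|\nabla H(s)(x)|\,\mu(ds)+\varepsilon_n.$$
Integrating over $x\in\Omega$, we obtain
$$\int AH\,d\mu\le\int H\,d\mu+2a\int\|\nabla H\|_1\,d\mu+a\varepsilon_n.\tag{5.8}$$
At points of differentiability, duality of the norms gives
$$\|\nabla H(s)\|_1=\lim_{u\downarrow0}\frac{M_uH(s)-H(s)}u.\tag{5.9}$$

(ii) *Iteration.* Fix $F\in\mathcal C$ and put $\phi_j(t)=\int A^jM_tF\,d\mu$ for $t\ge0$. These functions are nondecreasing and Lipschitz, with values in $[0,1]$. For $H=A^jM_tF$, (5.7) gives $M_uH\le A^jM_{t+u}F$. By (5.8), (5.9) and dominated convergence,
$$\phi_{j+1}(t)\le\phi_j(t)+2a\phi_j'(t)+a\varepsilon_n\qquad\text{for almost every }t>0.$$
Set $\phi_j=0$ on $(-\infty,0)$, and let $\Gamma_j$ be a sum of $j$ independent standard exponential variables. For $t\ge0$,
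$$E\phi_{j+1}(t-2a\Gamma_1)\le\int_0^t\frac{d}{du}\Big[\phi_j(u)e^{-(t-u)/(2a)}\Big]du+a\varepsilon_n\le\phi_j(t)+a\varepsilon_n.$$
For $t<0$ the left side is zero, so the resulting bound holds for all $t$. Iterating it gives $E\phi_J(t-2a\Gamma_J)\le\phi_0(t)+aJ\varepsilon_n$. Take $t=4aJ$ and use $P(\Gamma_J>2J)\le(2/e)^J$. Then
$$\phi_J(0)\le\phi_0(4aJ)+(2/e)^J+aJ\varepsilon_n.$$

(iii) *The coupling.* Conditioning successively on $\mathcal H_{J-1},\dots,\mathcal H_0$ shows that $EF(S+\sum_j\delta_{R_j})\le\phi_J(0)$. For a closed set $B$, take $F=(1-\mathrm{dist}(\cdot,B))_+$. Then $F\ge1_B$ and $\phi_0(4aJ)\le\mu(\{\mathrm{dist}(\cdot,B)\le4aJ+1\})$. The assertion follows from (T3). □

**PROOF OF PROPOSITION 2.2.** (i) *The noise is small.* On each of the at most $Cn$ cells of $\Omega$, white noise acts on polynomials as a standard Gaussian vector of dimension $(k+1)^d$. W.o.p., all these vectors have length at most $(k+1)^{d/2}L$. Lemma 5.1 gives $\|\theta\|_{L^2(Q)}\le\sqrt\Upsilon\,\|\theta\|_{L^1(Q)}$. Hence, w.o.p.,
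$$\|\zeta\|\le(k+1)^{d/2}L\sqrt\Upsilon\le\sqrt n.\tag{5.10}$$
We take $\zeta$ independent of $N$.

(ii) *Conditioning.* In this proof put
$$n'=\lceil nL^{-6}\rceil,\qquad m=n-n',\qquad w=\lceil L\sqrt{n'}\rceil,\qquad W=1\vee n^{-1/2}\sup_\Omega|\tau_m-mf|.$$
On $\Omega$ define
$$\nu_1=(n'-w)f,\qquad\nu_2=nf-\tau_m,\qquad\Lambda=\tau_m+\nu_1.$$
Let $\mathcal A$ be the event that $\max_{i\le n}T_i\le L^2$ and that $\tau_{n-2w}\le\Lambda\le\tau_n$ on $\Omega$. Since $wf\ge c_1L\sqrt{n'}$ on $\Omega$, Lemma 2.1(i) with $j=n'-2w$ and $j=n'$ shows that $\mathcal A$ holds w.o.p. The same lemma shows that $W$ is sub-Gaussian.

In steps (iii) and (iv) we condition on $\mathcal G_m$ and assume $W\le L$. Then $\nu_1\wedge\nu_2\ge c_1n'/2$, so $\nu_1\wedge\nu_2$ is admissible. Moreover, $|\nu_1-\nu_2|\le2W\sqrt n$. On $\Omega$, the process $Z-\xi_m$ is a $\mathrm{Poi}(\nu_2)$.

(iii) *Absorbing the last observations.* Let $\Pi$ consist of the locations of the points of $N$ over $\Omega$ between $\tau_m$ and $\Lambda$. By (E3), $\Pi+\zeta\sim\mu[\nu_1]$. For $n-2w<i\le n$, put $R_i=X_i$ if $X_i\in\Omega$, $U_i>\Lambda(X_i)$ and $T_i\le L^2$. Otherwise put $R_i=\partial$. On $\mathcal A$, (E2) gives
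$$\xi_n-\xi_m=\Pi+\sum_i\delta_{R_i}\qquad\text{in }\Theta^*.$$

Let $\mathcal H_i$, $i\ge n-2w$, be generated by $\mathcal G_i$, $\zeta$ and all points of $N$ over $\Omega$ below $\Lambda$. Poisson processes on disjoint regions are independent. So by (E3), given $\mathcal H_{i-1}$, the part of $N$ over $\Omega$ above $\tau_{i-1}\vee\Lambda$ is still a unit Poisson process. The event $R_i\in B$ requires a point of this process in
$$\{(u,x):x\in B,\ \tau_{i-1}(x)\vee\Lambda(x)<u\le\tau_{i-1}(x)+C_0L^2\}.$$
Thus $P(R_i\in B\mid\mathcal H_{i-1})\le C_0L^2|B|$.

Lemma 2.3 applies with $a=C_0L^2$ and $J=2w$, and $aJ\le C\sqrt n$. It couples $\xi_n-\xi_m+\zeta$ with $\mu[\nu_1]$ at distance at most $C\sqrt n$, except with conditional probability $P(\mathcal A^c\mid\mathcal G_m)+\varepsilon_n$.

(iv) *Changing the intensity.* For $l=1,2$, the law $\mu[\nu_l]$ arises from $\mu[\nu_1\wedge\nu_2]$ by adding an independent Poisson process of intensity at most $2W\sqrt n$. Generate this process by thinning independent uniform points of $\Omega$, whose number is Poisson with mean $2W\sqrt n|\Omega|$. W.o.p. this number is at most $J=\lceil4W\sqrt n|\Omega|\rceil$.

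Let $R_j$ now be the $j$th point if it exists and is retained, and $\partial$ otherwise. Lemma 2.3 applies with $a=1/|\Omega|$. It couples $\mu[\nu_l]$ with $\mu[\nu_1\wedge\nu_2]$ at distance at most $CW\sqrt n$, w.o.p.

(v) *Gluing.* Glue the couplings from (iii) and (iv), and remove the noise at both ends by (5.10). This couples the conditional laws of $\xi_n$ and $Z$ in $\Theta^*$ at distance at most $CW\sqrt n$, except with probability $P(\mathcal A^c\mid\mathcal G_m)+\varepsilon_n$.

For a choice that is measurable in the conditioning, divide both variables by $W\sqrt n$ and apply (T4) with the cost $\min\{1,(\|s-s'\|-C)_+\}$. Integrating over $\mathcal G_m$ and increasing $C$, we obtain $Z'\in\Theta^*$ with the law of $Z$ such that
$$P\big(\|\xi_n-Z'\|>CW\sqrt n\big)\le P(W>L)+P(\mathcal A^c)+\varepsilon_n.\tag{5.11}$$
Hence $n^{-1/2}\|\xi_n-Z'\|$ is sub-Gaussian. The same holds for the i.i.d. sample, and gluing along $Z'$ completes the proof. □

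**PROOF OF THEOREM 2.2.** Fix $x\in D$ and $h$, and put $\psi(y)=h^{-d}K((x-y)/h)$. For $\theta\in\Theta$ and $e=\psi-\theta$,
$$|\hat f_h(x)-\tilde f_h(x)|\le W_n'n^{-1/2}\|\theta\|_1+\frac1n\Big|\sum_{i=1}^n[e(X_i)-e(Y_i)]\Big|.\tag{5.12}$$

For $1\le s\le k$, let $\mathcal I_s$ denote cellwise tensor-product interpolation of degree $s$ at equidistant nodes that include the endpoints. The interpolant is continuous, since its restriction to a face depends only on the nodes in that face. In one variable, the $j$th Lagrange polynomial is bounded by $\binom sj$, so interpolation has norm at most $2^s$ in the supremum norm. Comparison with Taylor polynomials, one coordinate at a time, gives
$$\|\psi-\mathcal I_s\psi\|_\infty\le\frac{(C\ell)^s}{s!}\max_{l\le d}\|\partial_l^s\psi\|_\infty,\tag{5.13}$$
with $C$ depending only on $d$.

In cases (i) and (iii), take $\theta=\mathcal I_s\psi$. Since $h\le\rho$, we have $\theta\in\Theta$. Since $h\ge\ell$, the function $e$ vanishes outside $x+[-2h,2h]^d$. By (5.13), $\|e\|_\infty\le e_0:=Ch^{-d}(\ell/h)^s$, and therefore $\|\theta\|_1\le C$. In case (i), a large fixed $s$ gives $e_0\le n^{-1/2}$ for all $h\in H_n$, which proves (2.1).

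In case (iii), use (T1) with blocks of length $b=\lceil L^2\rceil$, treating odd and even blocks separately. The centered block sums of $e(X_i)$ are bounded by $2be_0$, and their variances add up to at most $Cnbh^de_0^2$. As $nh^d\ge L^{14}$, Bernstein's inequality gives, w.o.p.,
$$\Big|\sum_i[e(X_i)-Ee(X_1)]\Big|\le CL\sqrt{nbh^d}\,e_0.$$
The same holds for the $Y_i$. Division by $n$ gives the asserted bound for fixed $(x,h)$. The map $(x,h)\mapsto e$ is Lipschitz in the supremum norm with constant $Cn^2$, and the asserted bound is at least $n^{-1/2}$. A union bound over a net of polynomial size makes it uniform.

In case (ii), take $\theta=\mathcal I_k(\psi1_{\operatorname{int}\Omega})\in\Theta$. Fourier inversion gives $\|\partial_l^kK\|_\infty\le\sqrt{k!}$. Points outside $\operatorname{int}\Omega$ have distance at least $\rho$ from $x$. For $\ell\le h\le1/L$, (5.13) therefore yields
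$$\|e\|_\infty\le nC^k/\sqrt{k!}+2^{kd}ne^{-\rho^2L^2/2}\le\varepsilon_n.$$
Thus $\|\theta\|_1\le1+|\Omega|\varepsilon_n$, and (2.1) follows from (5.12). □

**PROOF OF THEOREM 2.3.** The derivation of (5.11) uses only Assumption 3. In cases (i) and (ii), the bound (2.1) follows deterministically from the definition of $W_n'$. It therefore suffices to show that $W=O_P(1)$ and $P(\mathcal A^c)\to0$. Both follow once we show that the functions $G$ of Lemma 2.1 satisfy $E\sup_I|G|\le C\sqrt j$ for every unit cube $I$.

Fix $q\in(1+2d/\alpha,\vartheta)$. For $l\ge1$ put $d_{i,l}=\|E(p_i\mid\mathcal F_{i-l})-f\|_\infty$. By (5.1), $Ed_{i,l}^r\le C\beta(l)$. For $x,y\in I$, let $u_i=(p_i-f)(x)-(p_i-f)(y)$. Then $|E(u_i\mid\mathcal F_{i-l})|\le\min(C|x-y|^\alpha,2d_{i,l})$, so
$$\|E(u_i\mid\mathcal F_{i-l})\|_q\le C|x-y|^{\alpha(1-r/q)}\beta(l)^{1/q}.$$
Write $u_i=\sum_{l\ge1}[E(u_i\mid\mathcal F_{i-l})-E(u_i\mid\mathcal F_{i-l-1})]$. For each $l$, the terms are martingale differences in $i$. Burkholder's inequality and $\sum_l\beta(l)^{1/q}<\infty$ give
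$$\Big\|\sum_{i=i_0+1}^{i_0+j}u_i\Big\|_q\le C\sqrt j\,|x-y|^{\alpha(1-r/q)}.$$
The sum of the terms $(T_i-1)(p_i(x)-p_i(y))$ obeys the same bound, by (T2) applied conditionally on $(X_i)$. Hence so does $G(x)-G(y)$. In the same way, $\|G(x)\|_q\le C\sqrt j$. Since $\alpha(q-r)>d$, Kolmogorov's continuity criterion gives the required bound. □

**PROOF OF THEOREM 4.1.** Let $(J_i)$ be the stationary Markov chain on $\mathbb Z$ with the following transitions. From 0 it moves to $j\ge0$ with probability $2^{-j-1}$. From $j\ge1$ it moves to $-j$, and from $-j$ to 0. Its stationary law is $\pi_0=1/2$ and $\pi_{\pm j}=2^{-j-2}$. From every state it is at 0 two steps later with probability at least $1/4$, so it is geometrically β-mixing.

Let $X_i=4J_i\mathbf e+\epsilon_i$, where $\mathbf e$ is the first unit vector. The $\epsilon_i$ are i.i.d. and independent of $(J_i)$, with a Lipschitz density that is positive exactly on $(0,1)^d$. Then $(X_i)$ is a Markov chain satisfying Assumptions 1–3. For every $j\ge1$, the numbers of its labels equal to $j$ and to $-j$ differ by at most one. Write likewise $Y_i=4J_i'\mathbf e+\epsilon_i'$.

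(i) Put $D_0=[h_0,1-h_0]^d$, $D_\pm=\pm4\mathbf e+D_0$ and $D=D_+\cup D_-$. Let $\sigma=1_{\{1\}}-1_{\{-1\}}$ and $\psi(y)=\int_{D_0}h^{-d}K((x-y)/h)\,dx$. For $h\le h_0$, we have $|\psi|\le\|K\|_1$, and $\psi=1$ on $[2h_0,1-2h_0]^d$. So if $h_0$ is small, $\psi(\epsilon_1)$ has mean $\bar\psi\in[1/2,2]$ and an arbitrarily small variance $v$. Now
$$n\Big(\int_{D_+}\hat f_h-\int_{D_-}\hat f_h\Big)=\bar\psi\sum_i\sigma(J_i)+\sum_i\sigma(J_i)\big(\psi(\epsilon_i)-\bar\psi\big),\tag{5.14}$$
and similarly for $\tilde f_h$.

We have $|\sum_i\sigma(J_i)|\le1$. In contrast, Cramér's theorem on moderate deviations gives
$$P\Big(\sum_i\sigma(J_i')\ge t\sqrt n\Big)\ge c_2e^{-C_2t^2}\qquad(1\le t\le L),$$
with constants independent of $h_0$. Apply Bernstein's inequality conditionally on the labels. For either sample, the last sum in (5.14) exceeds $t\sqrt n/8$ in modulus with probability at most $2\exp(-ct^2/(v+Ln^{-1/2}))$. For small $h_0$ and large $n$, this is at most $\frac14c_2e^{-C_2t^2}$.

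Under any pairing, the two versions of (5.14) thus differ by at least $t\sqrt n/5$ with probability at least $\frac12c_2e^{-C_2t^2}$. Since $|D|\le2$, this proves (i).

(ii) Choose $j\ge1$ with $1\le n\pi_j<2$. With probability at least $c$, exactly two of the $Y_i$ have label $j$ and none has label $-j$. Work on this event. Since $h\le1$, kernels centered at observations with different labels have disjoint supports.

If $l\ge1$ of the $X_i$ have label $-j$, then $\hat f_h-\tilde f_h$ has integral $l/n$ over a set of volume at most $l(2h)^d$. Otherwise, at most one $X_i$ has label $j$. Then $\tilde f_h-\hat f_h$ has integral at least $1/n$ over a set of volume at most $3(2h)^d$. In both cases, $\sup|\hat f_h-\tilde f_h|\ge1/(3n(2h)^d)$. □

## REFERENCES

[1] BERBEE, H. C. P. (1979). *Random Walks with Stationary Increments and Renewal Theory.* Math. Centre Tracts **112**. Mathematisch Centrum, Amsterdam.

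[2] CATTANEO, M. D., MASINI, R. P. and UNDERWOOD, W. G. (2025). Yurinskii's coupling for martingales. arXiv:2210.00362.

[3] CATTANEO, M. D., MASINI, R. P. and UNDERWOOD, W. G. (2026). Higher-order Yurinskii coupling. arXiv:2611.41795.

[4] CATTANEO, M. D. and YU, R. R. (2024). Strong approximations for empirical processes indexed by Lipschitz functions. arXiv:2406.04191.

[5] ČERNÝ, J. and TEIXEIRA, A. (2016). Random walks on torus and random interlacements: macroscopic coupling and phase transition. *Ann. Appl. Probab.* **26** 2883–2914.

[6] DE BERNARDINI, D. F., GALLESCO, C. and POPOV, S. (2018). On uniform closeness of local times of Markov chains and i.i.d. sequences. *Stochastic Process. Appl.* **128** 3221–3252.

[7] DUDLEY, R. M. (2002). *Real Analysis and Probability.* Cambridge Univ. Press.

[8] KOMLÓS, J., MAJOR, P. and TUSNÁDY, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* **32** 111–131.

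[9] KUWADA, K. (2010). Duality on gradient estimates and Wasserstein controls. *J. Funct. Anal.* **258** 3758–3774.

[10] LIU, W. and WU, W. B. (2010). Simultaneous nonparametric inference of time series. *Ann. Statist.* **38** 2388–2421.

[11] MCDONALD, D. R. (1979). On local limit theorem for integer-valued random variables. *Theory Probab. Appl.* **24** 613–619.

[12] MINEKA, J. (1973). A criterion for tail events for sums of independent random variables. *Z. Wahrsch. Verw. Gebiete* **25** 163–170.

[13] NEUMANN, M. H. (1998). Strong approximation of density estimators from weakly dependent observations by density estimators from independent observations. *Ann. Statist.* **26** 2014–2048.

[14] PINELIS, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* **22** 1679–1706.

[15] POPOV, S. and TEIXEIRA, A. (2015). Soft local times and decoupling of random interlacements. *J. Eur. Math. Soc.* **17** 2545–2593.

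[16] ROBINSON, P. M. (1983). Nonparametric estimators for time series. *J. Time Ser. Anal.* **4** 185–207.

[17] VILLANI, C. (2009). *Optimal Transport: Old and New.* Springer, Berlin.
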